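\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\y}{\mathbf{y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The phase transition for sparse recovery on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We locate the phase transition of $\ell_1$-minimization for a random $s$-sparse combination of the first $N$ spherical harmonics, sampled at random points with a zonal density $w$. For $N^{1/4+\gamma}\le s\le N^{1-\gamma}$ it occurs at $\kappa(w)\,s\log(N/s)$ samples, where $\kappa(w)$ is the value of a variational problem for the Funk transform. The uniform surface measure is optimal, with $\kappa=1$. The measures previously proposed for compressed sensing on the sphere need strictly more samples.
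\end{abstract}

\section{Introduction}

Rauhut and Ward \cite{RW} proved that $\ell_1$-minimization recovers all $s$-sparse combinations of the first $N$ spherical harmonics from $m\gtrsim sN^{1/4}\log^4N$ points drawn from the product measure $d\phi\,d\theta$. Burq, Dyatlov, Ward and Zworski \cite{BDWZ} lowered the exponent to $1/6$ with the measure $|\tan\phi|^{1/3}d\phi\,d\theta$. Both papers also show phase diagrams for signals with random support and Gaussian coefficients, and in both the surface measure $\sin\phi\,d\phi\,d\theta$ does worst.

We ask how the boundary in such a diagram depends on the sampling measure, and which measure gives the best one. We find the boundary, including its constant, when $N$ is large and $N^{1/4+\gamma}\le s\le N^{1-\gamma}$. No power of $N$ appears, and the ranking is the reverse of the one suggested by the diagrams. The surface measure is optimal, and the product measure needs at least $8\%$ more samples.

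For Gaussian matrices the transition is known. In the very sparse limit it lies at $2s\log(N/s)$ in the real case \cite{DT} and at $s\log(N/s)$ in the complex case \cite{MAYB}. Universality results such as \cite{DSL} show that certain structured matrices behave like rotationally invariant ones, whereas the constant found here varies with the measure. On the sphere, Alem et al.\ \cite{Alem} argued on numerical grounds that uniformly distributed points can work well. We know of no earlier sharp threshold for spherical harmonics, for any sampling measure.

\section{Background and notation}

Let $\phi$ be the colatitude and $\theta$ the longitude of $x\in S^2$, and put $z=\cos\phi$. A function of $z\in[-1,1]$ is identified with a zonal function on $S^2$. Integrals without a differential refer to normalized area on $S^2$, or to $dz/2$ on $[-1,1]$.

The spherical harmonics $Y_j=Y_\ell^k$, with $j=(\ell,k)$ and $|k|\le\ell<D$, are $N=D^2$ orthonormal functions. Each is $e^{ik\theta}$ times a real function of $\phi$. With $P_\ell$ the Legendre polynomial, the addition theorem gives
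\begin{equation}\label{add}
\sum_kY_\ell^k(x)\overline{Y_\ell^k(x')}=(2\ell+1)P_\ell(x\cdot x'),\qquad \sum_j|Y_j|^2=N .
\end{equation}
We write $a_j=k/\ell$ (zero if $\ell=0$), $f_c=\sum_jc_jY_j$ and $\widehat F_j=\int F\overline{Y_j}$.

The \emph{Funk transform} averages a function over great circles. On zonal functions it reads
\[
Rf(a)=\frac1\pi\int_0^\pi f\big(\sqrt{1-a^2}\cos t\big)\,dt .
\]
If $(a,z)$ are two coordinates of a uniform point of $S^2$, then $Rf(a)=\E[f(z)\mid a]$. In particular $R$ is symmetric.

A zonal probability density $w$ is \emph{admissible} if $1/w$ is finite and continuous on $[-1,1]$ and $w\in L^q$ for some $q>1$. The three measures above are admissible, with densities
\[
w_{\rm surf}=1,\qquad w_{\rm prod}=\tfrac2\pi(1-z^2)^{-1/2},\qquad w_{\tan}={\rm const}\cdot|z|^{-1/3}(1-z^2)^{-1/3}.
\]
A random vector $c\in\C^N$ is \emph{generic $s$-sparse} if its support $S$ is uniform among the sets of size $s$ and, given $S$, the signs $\xi_j=c_j/|c_j|$ are independent with mean zero. Real and complex Gaussian coefficients are both covered.

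\section{Main results}

Draw $x_1,\dots,x_m$ independently with density $w$, independently of $c$, and let $\Phi_{ij}=Y_j(x_i)$. We study the program
\begin{equation}\label{BP}
\min_{c'\in\C^N}\|c'\|_1\quad\text{subject to}\quad\Phi c'=\Phi c .
\end{equation}
Preconditioning the rows of $\Phi$ does not change it. Define
\begin{equation}\label{kappa}
\kappa(w)=\sup_\mu\int\frac1{R(w/R\mu)},
\end{equation}
where $\mu$ runs over the positive continuous functions on $[-1,1]$ with $\int\mu=1$.

\begin{theorem}\label{main}
Fix an admissible $w$, and fix $\gamma>0$ and $0<\varepsilon<1$. Let $N\to\infty$ with $N^{1/4+\gamma}\le s\le N^{1-\gamma}$, and let $c$ be generic $s$-sparse.
\begin{enumerate}
\item[(i)] If $m\ge(1+\varepsilon)\kappa(w)\,s\log(N/s)$, then with probability tending to one $c$ is the unique solution of \eqref{BP}.
\item[(ii)] If $m\le(1-\varepsilon)\kappa(w)\,s\log(N/s)$, then with probability tending to one $c$ is not a solution of \eqref{BP}.
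\end{enumerate}
\end{theorem}

\begin{theorem}\label{compare}
For every admissible $w$,
\[
1\le\int\frac1{Rw}\le\kappa(w)\le\max R(1/w).
\]
Moreover $\kappa(w)=1$ if and only if $w(z)+w(-z)\equiv2$. For the three measures above,
\[
\kappa(w_{\rm surf})=1,\qquad 1.088<\tfrac\pi2\log2\le\kappa(w_{\rm prod})\le\tfrac\pi2,\qquad\kappa(w_{\tan})>1 .
\]
\end{theorem}

The Funk transform enters because the mass of $Y_j$ is spread along the great circles whose poles have height $a_j$. In \eqref{kappa}, $\mu$ describes the harmonics that compete with the true ones, and $R\mu$ is their combined intensity on the sphere.

\section{Comparison of sampling measures}

The experiments in \cite{RW,BDWZ} use $N=256$ and $N=400$, and let $s$ be a sizable fraction of $N$. Theorem \ref{main} is asymptotic and does not cover $s$ proportional to $N$, so it does not predict those diagrams. It shows that their ranking cannot persist in our range. There is no conflict with the theorems of \cite{RW,BDWZ}, which concern all sparse signals at once. The factor $N^{1/4}$ of \cite{RW} survives here only in the lower bound on $s$, which we do not claim to be optimal.

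\begin{proof}[Proof of Theorem \ref{compare}]
The two lower bounds follow from the choice $\mu=1$ and Jensen's inequality. For $\rho=R\mu$, Jensen's inequality also gives $1/R(w/\rho)\le R(\rho/w)$, and $\int R(\rho/w)=\int\mu R(1/w)$. This proves the upper bound.

If $\kappa(w)=1$, then $Rw=1$ almost everywhere. Since $RP_n=P_n(0)P_n$ and $P_n(0)\ne0$ for even $n$, the even part of $w$ is $1$. Conversely, $\rho$ is even and $R$ annihilates odd functions, so $\kappa(w)$ depends only on the even part of $w$.

Gauss's integral for the arithmetic-geometric mean gives $1/Rw_{\rm prod}(a)=\frac\pi2{\rm AGM}(1,|a|)$. This mean dominates the logarithmic mean \cite{CV}, and $\int_0^1\frac{a-1}{\log a}\,da=\log2$. Finally, $1/w_{\rm prod}\le\pi/2$.
\end{proof}

\section{Sparse recovery via dual certificates}

From now on $\kappa=\kappa(w)$, $\delta=s/N$ and $L=\log(N/s)\asymp\log N$. Implied constants may depend on all quantities that are fixed as $N\to\infty$. So may the exponent $\alpha>0$, which changes from line to line.

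A bound holds \emph{with overwhelming probability} (w.o.p.) if, for every $A$, it fails with probability $O(N^{-A})$, with constants depending on $A$. For deterministic $Y$ we write $X\prec Y$ if $(\E|X|^r)^{1/r}\le N^{o(1)}Y$ for every fixed $r$. Both notions are preserved under maxima over $N^{O(1)}$ variables. By a net argument they are also preserved under suprema over $x$ of functions with Lipschitz constant $N^{O(1)}$. We use this without further comment.

\begin{theorem}[Dual certificates, {\cite[Theorem 4.26]{FR}}]\label{cert}
Suppose that the columns of $\Phi$ indexed by $S$ are independent, and that some $v$ in the range of $\Phi^*$ has $v_S=\xi$ and $|v_j|<1$ for $j\notin S$. Then $c$ is the unique solution of \eqref{BP}.
\end{theorem}

We need the following standard inequalities.
\begin{enumerate}
\item[(C1)] The bounds of Bernstein and Chernoff hold for sampling without replacement \cite{Hoe}. In particular,
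$\sum_{j\in S}y_j-\delta\sum_jy_j\prec(\delta\|y\|_1\|y\|_\infty)^{1/2}+\|y\|_\infty$.
\item[(C2)] Given $S$, we have $|\sum\xi_jy_j|\lesssim\|y\|_2\sqrt{\log N}$ w.o.p.\ \cite{Hoe}. For a real-linear map $T$ into a Hilbert space, $\|T\xi\|-(\E\|T\xi\|^2)^{1/2}\prec\|T\|$ \cite{Tal}.
\item[(C3)] Let $X_i$ be i.i.d.\ centered vectors with $\|X_i\|\le b$, $\sum\E\|X_i\|^2\le V^2$, and $\sum\E|\langle X_i,e\rangle|^2\le v^2$ for all unit $e$. Then $\|\sum X_i\|\lesssim V+v\sqrt{\log N}+b\log N$ w.o.p.\ \cite[Section 8.9]{FR}.
\item[(C4)] Let $X_i$ be independent centered $s\times s$ matrices with $\|X_i\|\le b$, such that $\sum\E X_iX_i^*$ and $\sum\E X_i^*X_i$ have norm at most $v^2$. Then $\|\sum X_i\|\lesssim v\sqrt{\log N}+b\log N$ w.o.p.\ \cite{Tro}.
\item[(C5)] For martingale differences $d_i$ and $r\ge2$, we have \cite{Bur}
\[
\E\Big|\sum d_i\Big|^r\le C_r\,\E\Big(\sum\E[|d_i|^2\mid\mathcal F_{i-1}]\Big)^{r/2}+C_r\sum\E|d_i|^r .
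\]
\item[(C6)] Let $X$ be a sum of independent centered real variables bounded by $b$, with $\Var X=v^2$. If $t\to\infty$ and $tb/v\to0$, then $\P(X\ge tv)\ge e^{-(1+o(1))t^2/2}$ \cite[Lemma 8.1]{LT}.
\end{enumerate}

The certificate will be built from the problem dual to \eqref{kappa}. Let $\mathcal U$ be the set of continuous $u\ge0$ on $[-1,1]^2$ with $R[u(a,\cdot)](a)=1$ for all $a$. Put $V_u(z)=R[u(\cdot,z)^2](z)$.

\begin{proposition}\label{dual}
For every $\kappa'>\kappa$ there is a strictly positive $u\in\mathcal U$, polynomial in $z$ of bounded degree, with $\max R(V_u/w)<\kappa'$.
\end{proposition}

\begin{proof}
It suffices to find any $u\in\mathcal U$ satisfying the inequality. We can then approximate it by a positive polynomial in $(a,z)$ and renormalize for each $a$.

For a probability measure $\mu$ put $Q(u,\mu)=\int R(V_u/w)\,d\mu$. This is the square of a seminorm in $u$, and it is affine and weakly continuous in $\mu$. By the minimax theorem \cite{Sion}, we need only show that $\inf_{\mathcal U}Q(\cdot,\mu)\le\kappa$ for each $\mu$. Expectations below refer to the pair $(a,z)$.

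Suppose first that $\mu$ has a positive continuous density, and let $\rho=R\mu$. Put $u_0=\min(w,A)/\rho$ and $u=u_0(z)/Ru_0(a)$. Then
\[
Q(u,\mu)=\E[u^2\rho(z)/w(z)]\le\int1/Ru_0 .
\]
As $A\to\infty$, the right side decreases to $\int1/R(w/\rho)\le\kappa$.

For general $\mu$ we may assume that $\mu\ge\eta\,da/2$, at the cost of a factor $(1-\eta)^{-1}$ in $Q$. Choose continuous probability densities $\mu_n\ge\eta$ converging weakly to $\mu$, and $u_n\in\mathcal U$ with $Q(u_n,\mu_n)\le\kappa+\eta$. Then $\E[u_n^2/w]$ is bounded. Set
\[
u_n'=\min(u_n,A|z|),\qquad d_n(a)=1-R[u_n'(a,\cdot)](a)\in[0,1],
\]
so that $u_n'+d_n\in\mathcal U$. The event $H=\{u_n>A|z|\}$ has probability at most $2A^{-1/2}$. Hence $\int d_n\le(\E[u_n^2/w]\,\E[w\one_H])^{1/2}\to0$ as $A\to\infty$, uniformly in $n$. On the sphere, $R^2$ averages over a uniform direction and a uniform distance in $[0,\pi]$, so it is convolution with an integrable kernel. Therefore $Q(d_n,\mu)\lesssim\max R^2d_n\to0$ as well.

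Now fix $A$. The law of $z$ given $a$, multiplied by $z^2$, is continuous in total variation for $a\in[-1,1]$. Since $V_{u_n'}\le A^2z^2$, the functions $R(V_{u_n'}/w)$ are bounded and equicontinuous. Thus $Q(u_n',\mu)=Q(u_n',\mu_n)+o(1)\le\kappa+\eta+o(1)$. Let $n\to\infty$, then $A\to\infty$, then $\eta\to0$.
\end{proof}

\section{Estimates for spherical harmonic systems}

Put $r_0=s^{-1/2}N^{-\gamma/4}$, $\Omega=\{\sin\phi\ge r_0\}$ and $\chi=\one_\Omega$. The polar caps $\Omega^c$ have area $O(s^{-1}N^{-\gamma/2})$.

\begin{proposition}[Growth]\label{growth}
There is $M\ge1$ with $M^2\lesssim\min(sN^{-\gamma/2},DN^{-\gamma/6})$ such that $|Y_j|\le M$ on $\Omega$ for all $j$. If $|k|\ge Dr_0$, then $|Y_j|\le M$ on all of $S^2$. Moreover $\int_{\Omega^c}\max_j|Y_j|^2\lesssim N^{-\gamma}$.
\end{proposition}

\begin{proof}
We have $(\sin\phi)^{1/2}|Y_j|\lesssim D^{1/4}$ by \cite{RW}, and $|\sin^2\phi\cos\phi|^{1/6}|Y_j|\lesssim D^{1/6}$ by \cite[Theorem 1]{BDWZ}. Together these give $|Y_j|\le C(N^{1/8}+N^{1/12}(\sin\phi)^{-1/3})$. Let $M$ be the value of this bound at $\sin\phi=r_0$. The bounds on $M$ follow from the range of $s$, and the integral is $O(r_0^2M^2)$.

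The real factor $y(\phi)$ of $Y_j$ solves $y''+y'\cot\phi=(k^2/\sin^2\phi-\ell(\ell+1))y$. So for $k\neq0$ the maximum of $|y|$ is attained where $\sin\phi\ge|k|/D$.
\end{proof}

The next statement is the familiar classical limit of spherical harmonics; see \cite{BT}.

\begin{proposition}\label{limit}
As $\ell\to\infty$, uniformly in $k$, in $x$, and in $f$ from a compact subset of $C[-1,1]$,
\[
\int f|Y_\ell^k|^2=Rf(k/\ell)+o(1),\qquad\frac1{2\ell+1}\sum_kf(k/\ell)|Y_\ell^k(x)|^2=Rf(z)+o(1).
\]
\end{proposition}

\begin{proof}
All four expressions are averages of $f$, so it suffices to test a family with dense span. In the three-term recurrence for $zY_{\ell'}^k$ with $\ell'=\ell+O(1)$, both coefficients are $\frac12\sqrt{1-(k/\ell)^2}+o(1)$. Counting closed walks gives the first formula for $f=z^n$. For $f(a)=e^{ita}$, the second average equals $P_\ell(z^2+(1-z^2)\cos(t/\ell))$ by \eqref{add}. By the Mehler--Heine formula \cite{Sze}, this tends uniformly to $J_0(t\sqrt{1-z^2})=Rf(z)$.
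\end{proof}

By (C1), $S$ has w.o.p.\ at most $O(\delta D+\log N)$ elements of each order $k$. We assume this from now on.

\begin{lemma}\label{variance}
Fix $S$. Let $u_i$, $i\in S$, be uniformly bounded real zonal functions such that the $u_iY_i$ are pairwise orthogonal. Put $F=\sum_{i\in S}\xi_iu_iY_i$ and $\Lambda=\sum_{i\in S}u_i^2|Y_i|^2$, and suppose that $\Lambda\lesssim s$ on $\Omega$. Let $\nu$ be zonal with $0\le\nu\lesssim N^{\gamma/8}\chi$. Then w.o.p., uniformly in $j$ and $|\omega|=1$,
\[
\int\big(\Re(\omega F\overline{Y_j})\big)^2\nu=\frac12\int\Lambda|Y_j|^2\nu+o(s).
\]
\end{lemma}

\begin{proof}
The expectation of the left side differs from the main term by at most $\sum_{i\in S}|\int u_i^2Y_i^2\overline{Y_j}^{\,2}\nu|$. Only indices of the same order as $j$ contribute, so this is $O((\delta D+\log N)M^2N^{\gamma/8})=o(s)$. The left side is $\|T\xi\|^2$ for a real-linear $T$ with $\|T\|\lesssim MN^{\gamma/16}$ and $\E\|T\xi\|^2\lesssim sN^{\gamma/8}$. By (C2) its fluctuation is $\prec sN^{-\gamma/8}$.
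\end{proof}

Both halves of Theorem \ref{main} depend on the next lemma. It says that the unusually large entries of an empirical spherical harmonic transform behave almost as if they were independent.

Let $m\lesssim sL$ and $1\le B\le N^{\gamma/4}$. Let $b$ be a deterministic function, vanishing outside $\Omega$, with
\[
|b|\le s^{-1/2}\log N,\qquad m|b|^2w\le B .
\]
Define
\[
\zeta_j(x)=b(x)\overline{Y_j(x)}-\int b\overline{Y_j}w,\qquad Z_j=\sum_{i=1}^m\zeta_j(x_i).
\]
Then $|\zeta_j|\le\varepsilon_0:=2Ms^{-1/2}\log N\prec N^{-\gamma/4}$. For $j$ in some index set, suppose that we have numbers $1/\log N\le\sigma_j\le\vartheta_j\lesssim\sigma_j\sqrt{\log N}$ with
\begin{equation}\label{circ}
\Var\Re(\omega Z_j)\le(\tfrac12+o(1))\sigma_j^2\qquad(|\omega|=1).
\end{equation}
With sums over this index set, put
\[
p_j=e^{-\vartheta_j^2/\sigma_j^2},\qquad P=\sup_\Omega\sum p_j|Y_j|^2,\qquad n_j=\one\{|Z_j|\ge\vartheta_j-\varepsilon_0\}.
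\]
For a deterministic vector $y$ write $[y]^2=\sum p_j|y_j|^2+B^2\|y\|_\infty^2$.

\begin{lemma}[Thresholded sums]\label{key}
In this setting the following hold.
\begin{enumerate}
\item[(a)] $\E n_j\prec p_j$, \ $\sum n_j|y_j|^2\prec[y]^2$, \ and \ $W:=\sup_x\sum n_j|\zeta_j(x)|^2\prec1+P/s$.
\item[(b)] Let $\tau_j:\C\to\C$ be smooth maps whose real differentials satisfy $|d\tau_j(t)|+\sigma_j|d^2\tau_j(t)|\le\one\{|t|\ge\vartheta_j\}$. Then
\[
\sum y_j\big(\tau_j(Z_j)-\E\tau_j(Z_j)\big)\prec(B+P/s)^{1/2}\,[y].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Orthonormality gives, for every vector $e$,
\begin{equation}\label{bessel}
m\,\E\Big|\sum e_j\zeta_j(x_1)\Big|^2\le B\|e\|_2^2 .
\end{equation}

(a) By \eqref{bessel}, the covariance matrix of $(\Re Z_j,\Im Z_j)_j$ has norm at most $B$. Call $j$ and $j'$ \emph{linked} if $j=j'$ or their $2\times2$ covariance block has norm above $(\log N)^{-4}$. Each index is linked to $O(B^2\log^8N)$ indices.

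Let $I$ be a set of boundedly many, pairwise unlinked indices. If $n_j=1$, then $\Re(\omega_jZ_j)\ge(1-o(1))\vartheta_j$ for one of the $\lceil\log N\rceil$-th roots of unity $\omega_j$. Fix these roots, and let $\lambda_j=2\vartheta_j/\sigma_j^2\lesssim(\log N)^{3/2}$. The variable $X=\sum_I\lambda_j\Re(\omega_jZ_j)$ is a sum of independent centered terms of size $o(1)$. Hence
\[
\log\E e^X\le(\tfrac12+o(1))\Var X\le(1+o(1))\sum_I\vartheta_j^2/\sigma_j^2 .
\]
Markov's inequality and a union bound over the roots give $\E\prod_In_j\le N^{o(1)}\prod_Ip_j$.

Now expand $\E(\sum n_j|y_j|^2)^r$. In each tuple $(j_1,\dots,j_r)$, keep an index if it is not linked to a previously kept one, and bound the other indicators by $1$. Summation over a kept index gives at most $\sum p_j|y_j|^2$. Summation over a discarded index gives $O(B^2\|y\|_\infty^2\log^8N)$. This proves the second claim. For the third, Jensen's inequality gives
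\[
W\le4\|b\|_\infty^2\sup_\Omega\sum n_j|Y_j|^2\prec(P+B^2M^2)/s\lesssim1+P/s .
\]

(b) Let $X=\sum y_j\tau_j(Z_j)$. Primes denote quantities computed without the point $x_1$; part (a) applies to them too. Put $H=\sum n_j'|y_j|^2$. Then $|X-X'|\le(HW')^{1/2}$, and by Taylor's formula
\[
X-X'=\sum y_j\,d\tau_j(Z_j')[\zeta_j(x_1)]+O\Big(\sum n_j'|y_j||\zeta_j(x_1)|^2/\sigma_j\Big).
\]
Let $\E_1$ denote expectation in $x_1$. The first sum is a linear combination of the $\zeta_j(x_1)$ and their conjugates, with coefficients bounded by $n_j'|y_j|$. So \eqref{bessel} applies to it. The square of the second sum is at most $W'\sum n_j'|y_j|^2|\zeta_j(x_1)|^2/\sigma_j^2$, and $m\E_1|\zeta_j(x_1)|^2\lesssim\sigma_j^2$. Therefore
\[
m\,\E_1|X-X'|^2\lesssim(B+W')H\prec(B+P/s)[y]^2 .
\]
The same bounds hold with any $x_i$ in place of $x_1$. The $i$-th difference of the Doob martingale of $X$ is unchanged if we subtract from $X$ a variable that does not depend on $x_i$. Hence (C5), with the inequalities of Jensen and Minkowski, bounds the $L^r$-norm of $X-\E X$ by $m^{1/r}N^{o(1)}(B+P/s)^{1/2}[y]$. Since $r$ is arbitrary, (b) follows.
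\end{proof}

The last lemma turns approximate zeros into exact ones. It allows a small set of arbitrarily clustered points.

\begin{lemma}\label{zeros}
There is an absolute constant $A_0$ with the following property. Fix $0<\eta<1/2$. Let $X_1\subset S^2$ be $A_0/D$-separated, let $X_2\subset S^2$ have $d$ points, and let $f$ be a polynomial of degree below $(1-\eta)D$. Then, for large $D$, there is $e\in\C^N$ such that $f+f_e$ vanishes on $X_1\cup X_2$ and
\[
\|e\|_1\lesssim\Big(\sum_{x\in X_1}|f(x)|^2\Big)^{1/2}+\sqrt d\,\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor D/4\rfloor$ and $K(x,x')=\big(\frac{\sin(nt/2)}{n\sin(t/2)}\big)^4$, where $t$ is the distance from $x$ to $x'$. This is a polynomial of degree below $D/2$, with $K(x,x)=1$ and $0\le K\lesssim(1+Dt)^{-4}$. For large $A_0$, the matrix of $K$ on $X_1$ is within $1/2$ of the identity. So a combination $f_1$ of the $K(\cdot,x)$, $x\in X_1$, interpolates $f$ on $X_1$. By Schur's test, $\|f_1\|_2^2\lesssim D^{-2}\sum_{X_1}|f|^2$.

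Next let $n'=\lfloor\eta D/2\rfloor$. In the space of polynomials of degree below $n'$, take an orthonormal basis $(\psi_i)$ of the span of the reproducing kernels at the points of $X_2$. By \eqref{add}, the polynomial $U=(n')^{-2}\sum|\psi_i|^2$ satisfies $0\le U\le1$, equals $1$ on $X_2$, and has $\int U\le d/(n')^2$. Define $e$ by $f+f_e=(f-f_1)(1-U)$. Then $\|e\|_1\le D\|f_e\|_2\le D(\|f_1\|_2+\|fU\|_2)$, which gives the bound.
\end{proof}

\section{Recovery above the threshold}

We build a certificate from independent batches of samples, as in the golfing scheme \cite{Gro,CP}. To obtain the sharp constant, we put almost all samples in the first batch and allow it to violate the constraints at up to about $sN^{-\alpha}$ indices. Three small batches then repair the errors.

\begin{proof}[Proof of Theorem \ref{main}(i)]
Use disjoint batches of sizes $m_1=\lceil(1+\varepsilon/2)\kappa sL\rceil$ and $m_2=m_3=m_4=\lceil\varepsilon sL/8\rceil$. For a function $G$ define a vector in the range of $\Phi^*$ by
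\[
(E_rG)_j=\frac1{m_r}\sum_{i\in\text{batch }r}\frac{\chi G\overline{Y_j}}{w}(x_i).
\]
Its mean is $\widehat{\chi G}$. Take $u$ from Proposition \ref{dual} with $\kappa'=(1+\varepsilon/8)\kappa$, and let $d_0$ be its degree in $z$. Fix $\eta>0$ with
\[
5\eta<\min u,\qquad(1-3\eta)^2(1+\varepsilon/2)\ge(1+\varepsilon/4)(1+\varepsilon/8).
\]

\emph{Step 1: a function with the prescribed signs.} Call $i=(\ell,k)\in S$ \emph{regular} if $\ell\ge\log N$ and no other $(\ell',k)\in S$ has $|\ell'-\ell|\le2d_0$. For regular $i$ put $u_i=u(a_i,\cdot)/\int u(a_i,\cdot)|Y_i|^2$. The denominator is $1+o(1)$ by Proposition \ref{limit}. For the other $i\in S$ put $u_i=1$. By the three-term recurrence, the expansions of the $u_iY_i$ involve disjoint sets of harmonics. Define $F$ and $\Lambda$ as in Lemma \ref{variance}. Then $\widehat F_S=\xi$.

Let $\mathcal E\supset S$ consist of the $(\ell,k)$ with $\ell<\log N$, or with $|\ell-\ell'|\le d_0$ for some $(\ell',k)\in S$. Then
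\begin{equation}\label{Fhat}
\widehat F_j=0\quad(j\notin\mathcal E),\qquad|\widehat F_j|\le1-4\eta\quad(j\in\mathcal E\setminus S).
\end{equation}
Indeed, a nonzero coefficient outside $S$ has the form $\xi_i\int(u_i-\min u_i)Y_i\overline{Y_j}$, with $i$ regular and $a_j=a_i+o(1)$. Cauchy--Schwarz and Proposition \ref{limit} bound it by $1-\min u+o(1)$.

Let $K(x,x')=\sum_{i\in S}Y_i(x)\overline{Y_i(x')}$ and $U_x=\{x':1-(x\cdot x')^2\le N^{\gamma/2-1}\}$. With probability tending to one, $S$ satisfies
\begin{gather}
\sup_\Omega\sum_{\mathcal E}|Y_j|^2\lesssim s,\qquad\int_{\Omega^c}\sum_{\mathcal E}|Y_j|^2\le N^{-\alpha},\label{S1}\\
|K(x,x')|\le sN^{-\alpha}\quad(x,x'\in\Omega,\ x'\notin U_x),\label{S2}\\
\Lambda\le s(V_u+o(1))\quad\text{on }\Omega.\label{S3}
\end{gather}
To see this, note that the error in (C1) is $\prec sN^{-\gamma/4}$ when $\|y\|_\infty\lesssim M^2$ and $\|y\|_1\lesssim N$. This gives the first part of \eqref{S1}, and Markov's inequality gives the second. For \eqref{S2}, use also \eqref{add} and the bound $|P_\ell(\cos t)|\lesssim((\ell+1)\sin t)^{-1/2}$ \cite{Sze}. For the regular indices in \eqref{S3}, use Proposition \ref{limit}.

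The irregular indices of low degree contribute $O(\log^2N)$ to $\Lambda$. For the others, split the pairs of indices of equal order and distance at most $2d_0$ into $4d_0$ families of disjoint pairs. Any $t$ disjoint pairs all lie in $S$ with probability at most $\delta^{2t}$. So Chernoff's bound applies as for independent events, and the contribution is $\prec\delta^2N+M^2\le sN^{-\alpha}$. We now fix $S$ satisfying \eqref{S1}--\eqref{S3}.

\medskip
\emph{Step 2: exact correction on $S$.} Let $\y=\y_2=\y_3=(\overline{Y_i})_{i\in S}$ and $\y_1=(u_i\overline{Y_i})_{i\in S}$. Then $\int\y\y_r^*=I$, $\|\int\y_r\y_r^*\|\lesssim1$, and $\|\y_r\|^2\lesssim s$ on $\Omega$. For $r\le3$ define $N\times s$ matrices by $\Psi_re=E_r(\y_r^*e)$. Denote their rows by $\psi_{r,j}$, and let
\[
\Delta_r=I-(\Psi_r)_S=I-\frac1{m_r}\sum_{i\in\text{batch }r}\frac{\chi\,\y\y_r^*}{w}(x_i).
\]
By \eqref{S1}, $\|\E\Delta_r\|\le N^{-\alpha}$. We claim that w.o.p.
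\begin{gather}
\|\Delta_r\|\lesssim1,\qquad\sup_{x\in\Omega}\|\y(x)^*\Delta_r\|\lesssim\sqrt{s/L},\label{D1}\\
\|\Delta_3\Delta_2\Delta_1\|+\|\Delta_2\Delta_3\Delta_2\|\lesssim L^{-1/2},\label{D2}\\
\|\psi_{2,j}\|+\|\psi_{3,j}\|\lesssim L^{-1/2},\qquad\|\psi_{2,j}\Delta_1\|+\|\psi_{3,j}\Delta_2\|\lesssim L^{-1}\qquad(j\notin S).\label{D3}
\end{gather}

The first bound in \eqref{D1} is (C4) with $b,v^2\lesssim1/L$. For the second we must bound the centered sum of the vectors $K(x,x_i)(\chi\y_r^*/w)(x_i)/m_r$. Split each vector according to whether $x_i\in U_x$. The sum $\sum\one_{U_x}(x_i)/w(x_i)$ has bounded terms and mean $O(m_rN^{\gamma/2-1})\le N^{-\alpha}$. By Chernoff's bound it is $O(1)$ w.o.p. So the part from $U_x$, and its mean, are $O(\sqrt s/L)$. For the remaining part, \eqref{S2} and $\int|K(x,\cdot)|^2\lesssim s$ allow us to use (C3) with $V^2\lesssim s/L$ and $v,b\le\sqrt sN^{-\alpha}$.

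For \eqref{D2}, condition on the outer factors and expand the middle one. Since $\Delta_2$ and $\Delta_3$ are Hermitian, \eqref{D1} allows us to use (C4) with $b,v^2\lesssim L^{-2}$.

For \eqref{D3}, let $r\in\{2,3\}$, and let $Q$ be $I$ or $\Delta_{r-1}$. Given $Q$, the mean of $\psi_{r,j}Q$ is $-\int_{\Omega^c}\overline{Y_j}\y^*Q=O(N^{-\alpha})$. Apply (C3) with $V^2\lesssim\sup_\Omega\|\y^*Q\|^2/m_r$ and $v,b\lesssim M/\sqrt s$. This proves the claim.

By \eqref{D1} and \eqref{D2}, $\|(\Delta_3\Delta_2)^2\|\to0$. Hence $H=(I-\Delta_3\Delta_2)^{-1}$ exists and has norm $O(1)$. Define
\[
T=(\Psi_2+\Psi_3\Delta_2)H .
\]
Its columns lie in the range of $\Phi^*$, and its rows indexed by $S$ form the identity. In particular, the columns of $\Phi$ indexed by $S$ are independent. Since $H\Delta_1=\Delta_1+H\Delta_3\Delta_2\Delta_1$, the other rows satisfy $\|T_j\|\lesssim1$ and $\|T_j\Delta_1\|\lesssim1/L$. These matrices do not depend on the signs, so (C2) gives w.o.p.
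\begin{equation}\label{T1}
\max_{j\notin S}|T_j\Delta_1\xi|=o(1).
\end{equation}

\medskip
\emph{Step 3: the violated constraints.} With probability tending to one, the signs are such that $\|\chi F\|_\infty\lesssim\sqrt{s\log N}$, $\|(1-\chi)F\|_2=o(1)$, and the conclusion of Lemma \ref{variance} holds for $\nu=\chi/w$. Fix such signs. We apply Lemma \ref{key} to the first batch and the indices $j\notin S$, with $b=\chi F/(m_1w)$ and $B=\log N$. Thus
\[
(\Psi_1\xi)_j=\widehat F_j+Z_j+o(1).
\]
By \eqref{S3} and Proposition \ref{limit}, we may take
\[
\sigma_j^2=\kappa's/m_1,\quad\vartheta_j=1-3\eta\quad(j\notin\mathcal E);\qquad\sigma_j^2=C/L,\quad\vartheta_j=\eta\quad(j\in\mathcal E\setminus S).
\]
Then $p_j\le\delta^{1+\varepsilon/4}$ in the first case and $p_j\le N^{-\alpha}$ in the second. By \eqref{add} and \eqref{S1}, $P\le sN^{-\alpha}$.

Let $\tau_j(t)$ be $t$ times a smooth radial cutoff that increases from $0$ at $|t|=\vartheta_j$ to $1$ at $|t|=\vartheta_j+\eta$. Put $g_j=\tau_j(Z_j)-\E\tau_j(Z_j)$ for $j\notin S$, and $g_S=0$. Since $\E|\tau_j(Z_j)|\le\E|Z_j|=o(1)$, \eqref{Fhat} gives
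\begin{equation}\label{clip}
|(\Psi_1\xi)_j-g_j|\le1-2\eta+o(1)\qquad(j\notin S).
\end{equation}
Let $G=f_g$. By Lemma \ref{key}(b), $|G(x)|^2\prec\sum p_j|Y_j(x)|^2+\max_j|Y_j(x)|^2$. By Proposition \ref{growth} and \eqref{S1}, with probability tending to one
\[
\|\chi G\|_\infty\le\sqrt sN^{-\alpha},\qquad\|(1-\chi)G\|_2\le N^{-\alpha}.
\]

\medskip
\emph{Step 4: the certificate.} Condition on the first three batches, and put $e=E_4G-g$. Let $y\in\C^N$ satisfy $\|y\|_2\lesssim1$ and $\|\chi f_y\|_\infty\lesssim\sqrt s$. Then $\langle e,y\rangle$ has mean $-\int_{\Omega^c}G\overline{f_y}=O(N^{-\alpha})$. Its variance and its independent summands are also $O(N^{-\alpha})$. By (C3) it is $o(1)$ w.o.p. This applies to the coordinate vectors, and to the vectors $T_j^*$ extended by zero outside $S$. Hence $\|e\|_\infty+\max_{j\notin S}|T_je_S|=o(1)$.

Finally, set
\[
v=\Psi_1\xi-E_4G+T(\Delta_1\xi+e_S).
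\]
This vector is in the range of $\Phi^*$, and $v_S=\xi$. By \eqref{T1} and \eqref{clip}, $|v_j|\le1-2\eta+o(1)$ for $j\notin S$. Theorem \ref{cert} completes the proof.
\end{proof}

\section{Failure below the threshold}

We choose a vector $h$ whose nonzero entries have the signs of $c$, and reproduce its samples with a vector of smaller $\ell_1$-norm. The latter is obtained by thresholding the back-projected samples. It fits the data through a leave-one-out term, of the kind known in message passing as the Onsager correction \cite{DMM}.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Removing samples preserves failure, so let $m=\lfloor(1-\varepsilon)\kappa sL\rfloor$. Choose $\mu$ nearly optimal in \eqref{kappa}, and put $\rho=R\mu$. The function $R(w/\rho)$ is integrable and bounded below. Approximating its reciprocal boundedly and almost everywhere, and then normalizing, we find a positive continuous $\lambda$ with
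\[
\int\lambda=1,\qquad\Gamma:=(1-\varepsilon)\kappa\int\lambda^2R(w/\rho)<1 .
\]
Fix $0<\eta<1/2$ and $0<\beta\le\gamma/2$ with $\Gamma/(1-\beta/\gamma)<(1-\eta)^4$.

\medskip
\emph{Step 1: the vector $h$.} Let $D'=\lfloor(1-\eta)D\rfloor$ and $J=\{j:\ell<D',\ |k|\ge Dr_0\}$. For $j\in J$ we have $|Y_j|\le M$ everywhere. Let $\Omega'$ be the zonal subset of $\Omega$ on which
\[
w\le N^{\beta/4}\qquad\text{and}\qquad\sum_{j:\,|k|<Dr_0}|Y_j|^2\le N/\log N .
\]
The last sum has $O(Nr_0)$ terms. By Markov's inequality, the complement of $\Omega'$ has area at most $N^{-\alpha}$. Since $w\in L^q$, also $\P(x_1\notin\Omega')\le N^{-\alpha}$.

For $j\in J$ put $\mu_j=\mu(a_j)/(D')^2$, and let $\rho_N=\sum_J\mu_j|Y_j|^2$. Then $\sum_J\mu_j\to1$, and $\rho_N=\rho+o(1)$ on $\Omega'$ by Proposition \ref{limit}. Let $J'=\{j\in J:\int_{\Omega'}|Y_j|^2\ge1/2\}$. By \eqref{add}, $|J\setminus J'|\le N^{1-\alpha}$. So the bounded function $\rho_*=\sum_{J\setminus J'}\mu_j|Y_j|^2$ has integral at most $N^{-\alpha}$, and H\"older's inequality gives
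\begin{equation}\label{rest}
\int\rho_*^2w\le N^{-\alpha}.
\end{equation}

Put $h_j=\xi_j\lambda(a_j)/s$ for $j\in S\cap J$, and $h_j=0$ otherwise. Let $\Lambda=\sum_{S\cap J}\lambda(a_i)^2|Y_i|^2$. By (C1), (C2) and Proposition \ref{limit}, w.o.p.\ $\Lambda\lesssim s$ everywhere and
\[
\|h\|_1=(1-\eta)^2+o(1),\qquad\|f_h\|_\infty\lesssim\sqrt{\frac{\log N}s},\qquad\frac\Lambda s=(1-\eta)^2R(\lambda^2)+o(1)\ \text{ on }\Omega'.
\]
We use Lemma \ref{key} on the index set $J'$, with
\[
b=\one_{\Omega'}f_h/\rho_N,\qquad B=N^{\beta/2},\qquad\sigma_j^2=\frac m{s^2}\int_{\Omega'}\Lambda|Y_j|^2w/\rho_N^2 .
\]
By the definition of $J'$ and the symmetry of $R$,
\begin{equation}\label{sig}
\sigma_j^2\gtrsim L,\qquad\sum_{J'}\mu_j\sigma_j^2\le(\Gamma+o(1))L .
\end{equation}
By (C2) and Bessel's inequality, w.o.p.
\begin{equation}\label{means}
\max_j\Big|\int b\overline{Y_j}w\Big|\le N^{\beta/2}/s .
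\end{equation}
Together with Lemma \ref{variance} for $\nu=\one_{\Omega'}w/\rho_N^2$, this shows that \eqref{circ} holds with equality. Fix $S$ and the signs with all these properties. From now on only the points are random.

Take $p=\delta N^\beta$ and $\vartheta_j=\sigma_j\sqrt{\log(1/p)}$. Then $p_j=p$, $P\le sN^\beta$ and $\log(1/p)\ge(1-\beta/\gamma)L$.

\medskip
\emph{Step 2: the competitor.} Let $X$ be $\Re Z_j$ or $\Im Z_j$, with variance $v^2=(\frac12+o(1))\sigma_j^2$. Fix a smooth nondecreasing $\tau_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\tau(t)=\tau_0((t-\vartheta_j)/\sigma_j)$. By (C6), $\E\tau(\pm X)\ge pN^{-o(1)}$. Define
\[
g(t)=C_j\Big(\frac{\tau(t)}{\E\tau(X)}-\frac{\tau(-t)}{\E\tau(-X)}\Big),
\]
with $C_j>0$ chosen so that $\E[Xg(X)]=v^2$. Then $C_j\le v^2/(2\vartheta_j)$, the function $g$ vanishes on $[-\vartheta_j,\vartheta_j]$, and
\begin{equation}\label{g}
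\E g(X)=0,\qquad\E|g(X)|\le v^2/\vartheta_j,\qquad\|g^{(n)}\|_\infty\prec\sigma_j^{1-n}/p\quad(0\le n\le3).
\end{equation}
Write $X=X'+\zeta$, where $\zeta$ is the contribution of $x_1$. Then $v^2=m\,\E[\zeta(g(X'+\zeta)-g(X'))]$. Taylor's formula and Lemma \ref{key}(a) therefore give
\begin{equation}\label{stein}
|\E g'(X')-1|\le\varepsilon_0\|g''\|_\infty\P(|X'|\ge\vartheta_j-\varepsilon_0)\prec\varepsilon_0 .
\end{equation}
Let $g_{j,1}$ and $g_{j,2}$ be the functions obtained from $\Re Z_j$ and $\Im Z_j$. Put $g_j(t)=g_{j,1}(\Re t)+ig_{j,2}(\Im t)$. The competitor is
\[
\tilde h_j=\mu_jg_j(Z_j)\quad(j\in J'),\qquad\tilde h_j=0\quad(j\notin J').
\]

If $\|y\|_\infty\le M$ and $\|y\|_2^2\le N$, then $[y]^2\lesssim Np$. Also $B+P/s\lesssim Np/s$ and $\mu_j\lesssim1/N$. After rescaling, Lemma \ref{key}(b) gives
\begin{equation}\label{conc}
\sum_{J'}\mu_jy_j\big(\tau_j(Z_j)-\E\tau_j(Z_j)\big)\prec\frac1{Np}\Big(\frac{Np}s\Big)^{1/2}(Np)^{1/2}=s^{-1/2}.
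\end{equation}
Here $\tau_j$ may be any of $g$, $|g|$ and $g'$, applied to the real or imaginary part. Note that $|g|$ is smooth.

Taking $y_j=Y_j(x)$ shows that $\|f_{\tilde h}\|_\infty\prec s^{-1/2}$. Taking $y_j=1$, and using \eqref{g}, \eqref{sig} and Cauchy--Schwarz, we get w.o.p.
\begin{equation}\label{cost}
\|\tilde h\|_1\le\sum_{J'}\frac{\mu_j\sigma_j}{\sqrt{\log(1/p)}}+o(1)\le\Big(\frac\Gamma{1-\beta/\gamma}\Big)^{1/2}+o(1).
\end{equation}
This is smaller than $\|h\|_1$ by a fixed margin.

\medskip
\emph{Step 3: the competitor nearly fits the samples.} Let $f=f_{\tilde h}-f_h$. Fix $x_1=x\in\Omega'$, and let primes on $Z_j$, $n_j$ and $W$ indicate that $x_1$ is left out. Expanding $g_j(Z_j'+\zeta_j(x))$ about $Z_j'$ gives $f_{\tilde h}(x)=I_0+I_1+I_2$, where $I_2$ is the Taylor remainder and
\begin{align*}
I_0&=\sum_{J'}\mu_jg_j(Z_j')Y_j(x),\\
I_1&=\sum_{J'}\mu_j\big(g_{j,1}'(\Re Z_j')\Re\zeta_j(x)+ig_{j,2}'(\Im Z_j')\Im\zeta_j(x)\big)Y_j(x).
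\end{align*}
The coefficients in $I_0$ do not depend on $x$. So orthonormality gives
\[
\E\int_{\Omega'}|I_0|^2w\le N^{\beta/4}\sum_{J'}\mu_j^2\,\E|g_j(Z_j')|^2\prec\frac{N^{\beta/4}}{Np}=\frac{N^{-3\beta/4}}s .
\]
By Lemma \ref{key}(a),
\[
|I_2|\le N^{o(1)}\frac{\varepsilon_0}{Np}\Big(W'\sum_{J'}n_j'|Y_j(x)|^2\Big)^{1/2}\prec\varepsilon_0s^{-1/2}.
\]
For $I_1$, apply \eqref{conc} to the remaining $m-1$ points, with $y_j=Y_j(x)\Re\zeta_j(x)/\varepsilon_0$ and with $y_j=Y_j(x)\Im\zeta_j(x)/\varepsilon_0$. Use also \eqref{stein} and $\sum\mu_j|\zeta_j(x)Y_j(x)|\lesssim\|b\|_\infty$. This yields
\[
I_1-\sum_{J'}\mu_j\zeta_j(x)Y_j(x)\prec\varepsilon_0s^{-1/2}.
\]
By \eqref{means}, the last sum equals $b(x)(\rho_N(x)-\rho_*(x))+O(N^{\beta/2}/s)$, and $b\rho_N=f_h$ on $\Omega'$. Together with \eqref{rest}, these estimates show that
\begin{equation}\label{fit}
\E\sum_{i=1}^m\one_{\Omega'}(x_i)|f(x_i)|^2\le\frac ms\,N^{-\alpha}\to0 .
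\end{equation}

\medskip
\emph{Step 4: an exact fit.} Let $X_1$ consist of the sample points in $\Omega'$ that have no other sample point of $\Omega'$ within distance $A_0/D$. Let $X_2$ consist of the remaining ones. Then
\[
\E|X_2|\lesssim m\big(N^{-\alpha}+mN^{\beta/4-1}\big)\le sN^{-\alpha}.
\]
We also have $\|f\|_\infty\prec s^{-1/2}$. By \eqref{fit} and Lemma \ref{zeros}, with probability tending to one there is $e$ with $\|e\|_1=o(1)$ and $\Phi(\tilde h+e-h)=0$.

The nonzero entries of $h$ have the same signs as the corresponding entries of $c$. So for small $t>0$,
\[
\|c+t(\tilde h+e-h)\|_1\le\|c\|_1-t\big(\|h\|_1-\|\tilde h+e\|_1\big)<\|c\|_1
\]
by \eqref{cost}. Hence $c$ does not solve \eqref{BP}.
\end{proof}

\end{document}
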